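# Energy Minimization in Masked Diffusion Models, One Mask at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. showed that the masked diffusion model (MDM) with mask schedule $\alpha_t^\star=\sin^2(\frac\pi2\gamma_t)$ minimizes the $\gamma$-weighted kinetic, conditional kinetic, and geodesic energies. We give a short, self-contained proof. The Cauchy–Schwarz inequality bounds the cost of filling one mask in a fixed context, and every MDM attains this bound. Completing a square then shows that each mask costs at least $\pi^2$ over time, with equality at $\alpha^\star$. The argument handles probability flows and rate matrices together, for every data distribution, sequence length, and weight. It needs no geodesic equation, no optimal-velocity theorem, and no change of time.

## 1 Introduction

Masked diffusion models (MDMs) [2, 3, 4] start from a fully masked sequence and reveal its tokens at a pace set by a mask schedule. Chen et al. [1] gave this process a variational meaning. For any weight $\gamma_t$, their main theorem [1, Theorem 3.6] states that the schedule $\alpha_t^\star=\sin^2(\frac\pi2\gamma_t)$ minimizes three transport energies at once. The theorem concerns the rates of the sampler as well as its schedule.

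Their proof has several stages. Two equivalence theorems relate the energies. An Euler–Lagrange equation on a sphere identifies the best flow. The optimal-velocity theorem of Shaul et al. [5] identifies the best rates, and two changes of time introduce the weight. Zhang and Syed [6] have a short argument for the choice of schedule, but it treats neither competing rates nor the kinetic energies. Can one elementary estimate do the remaining work?

We show that it can. Freeze every token except one, and record only whether that token is masked. The probability of the frozen context cancels from the kinetic energy. What remains is bounded below by a function of a single number, the probability that the token is unmasked. The bound holds whatever the token's rates are, so they need no separate optimization.

Our contributions are:

- We prove a one-mask inequality that applies directly to the marginal process. Its equality case gives the equivalence of the three energies.
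- We deduce the main theorem of [1], in a form that lets flows and rates vary simultaneously.
- We delimit the theorem with examples showing that it fails if the competitors are unrestricted.

The complete proof is Appendix A. It uses no result from the literature.

## 2 Background

### 2.1 Discrete Probability Flows and Masked Diffusion Models

Let $\mathcal D$ be a vocabulary of $d$ symbols, one of which is the mask $\mathrm M$. The data distribution $p_1$ is any distribution on $(\mathcal D\setminus\{\mathrm M\})^n$, and $x_1$ always ranges over its support. Flows and schedules are continuous on $[0,1]$ and $C^1$ on $(0,1)$. A *schedule* increases strictly from $0$ to $1$. We write $u_+=\max(u,0)$, and set $0/0=0$ and $u/0=\infty$ for $u>0$.

**Discrete probability flows (DPFs).** Rates $Q_t(z,x)\ge0$, defined for $x\ne z$ and measurable in $t$, *generate* a flow of distributions $p_t$ if

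$$
\dot p_t(z)=\sum_{x\ne z}p_t(x)Q_t(x,z)-p_t(z)\sum_{x\ne z}Q_t(z,x),\qquad 0<t<1. \tag{1}
$$

A *token-wise DPF* specifies, for each $x_1$ and each position $i$, a flow $p^i_{t|1}(\cdot|x_1)$ on $\mathcal D$ from $\delta_{\mathrm M}$ to $\delta_{x_1^i}$, together with rates $Q^i_{t|1}(\cdot,\cdot|x_1)$ that generate it. Given $x_1$, the positions evolve independently. Thus $p_{t|1}(z|x_1)=\prod_i p^i_{t|1}(z^i|x_1)$. The rate $Q_{t|1}(z,x|x_1)$ equals $Q^i_{t|1}(z^i,x^i|x_1)$ if $z$ and $x$ differ only at $i$, and vanishes if they differ at several positions. The marginal flow and rates are the prior and posterior averages

$$
p_t(z)=\sum_{x_1}p_{t|1}(z|x_1)\,p_1(x_1),\qquad
Q_t(z,x)=\sum_{x_1}Q_{t|1}(z,x|x_1)\,p_{1|t}(x_1|z). \tag{2}
$$

**Masked diffusion models.** The MDM with mask schedule $\alpha$ has token flows $(1-\alpha_t)\delta_{\mathrm M}+\alpha_t\delta_{x_1^i}$. The only jump of token $i$ goes from $\mathrm M$ to $x_1^i$, at rate $\dot\alpha_t/(1-\alpha_t)$.

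Write $z\to x$ if $x$ arises from $z$ by filling one mask, and let $\sigma_t=\dot\alpha_t/\alpha_t$. For such a pair,
$$p_{t|1}(z|x_1)\,Q_{t|1}(z,x|x_1)=\sigma_t\,p_{t|1}(x|x_1).$$
Indeed, if the new token agrees with $x_1$, both sides equal $\dot\alpha_t$ times the conditional probability of the other tokens. Otherwise both vanish. Averaging over $x_1$ gives

$$
Q_t(z,x)=\sigma_t\,\frac{p_t(x)}{p_t(z)}\qquad(z\to x,\ p_t(z)>0), \tag{3}
$$

which is the form in which [1] defines the MDM.

### 2.2 Kinetic and Conditional Kinetic Energy

Fix a schedule $\gamma$, called the *weight*. The three energies below are those of [1].

**Definition 2.1 (Kinetic energies).** Let

$$
K(p,Q)=\sum_{z:\,p(z)>0}\ \sum_{x\ne z}\frac{p(z)\,Q(z,x)^2}{p(x)} .
$$

The *kinetic* and *conditional kinetic* energies are

$$
\mathcal E_k=\int_0^1\frac{K(p_t,Q_t)}{\dot\gamma_t}\,dt,\qquad
\mathcal E_c=\mathbb E_{x_1}\int_0^1\frac{K\big(p_{t|1}(\cdot|x_1),Q_{t|1}(\cdot,\cdot|x_1)\big)}{\dot\gamma_t}\,dt .
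$$

### 2.3 Geodesic Energy

**Definition 2.2 (Geodesic energy).** The *geodesic energy* is

$$
\mathcal E_g=\sum_{i=1}^n\mathbb E_{x_1}\int_0^1\frac1{\dot\gamma_t}\sum_{v\in\mathcal D}\frac{\dot p^i_{t|1}(v|x_1)^2}{p^i_{t|1}(v|x_1)}\,dt .
$$

It depends only on the token flows. In [1] it is written through the spherical embedding $y=\sqrt p$, following [7]. The two forms agree because $4\dot y^2=\dot p^2/p$.

## 3 Main Results

### 3.1 The Cost of One Mask

Let $a^i_t=1-p^i_{t|1}(\mathrm M|x_1)$ be the probability that token $i$ is unmasked.

**Definition 3.1 (Regular DPFs and slots).** A token-wise DPF is *regular* if each $a^i_t$ is independent of $x_1$, and $p^i_{t|1}(\cdot|x_1)$ gives positive mass to both $\mathrm M$ and $x_1^i$ for $0<t<1$.

A *slot* is a pair $(z,i)$, where $z$ arises from some $x_1$ by masking a set of positions that contains $i$. We write $N$ for the number of slots.

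Every MDM is regular, and regularity places no condition on the rates. A regular DPF may remask tokens, pass through incorrect tokens, and use different non-monotone functions $a^i$ at different positions.

For a function $a:[0,1]\to[0,1]$ that is $C^1$ on $(0,1)$, define

$$
I_t(a)=\frac{(\dot a_t)_+^2}{a_t(1-a_t)},\qquad J(a)=\int_0^1\frac{I_t(a)}{\dot\gamma_t}\,dt,
$$

with $I_t(a)=0$ when $a_t\in\{0,1\}$. The next lemma is the main step.

**Lemma 3.2 (One-mask inequality).** *Consider a regular DPF and a slot $(z,i)$. Let $F$ be the set of states obtained from $z$ by filling position $i$. For $0<t<1$,*

$$
\sum_{x\in F}\frac{p_t(z)\,Q_t(z,x)^2}{p_t(x)}\ \ge\ I_t(a^i),
$$

*with equality for every MDM.*

The proof is in Appendix A.1. The right side involves neither the context, the data, nor the rates. Bounding the kinetic energies therefore amounts to counting slots (Appendix A.2).

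**Corollary 3.3 (Energy bounds and equivalence).** *Every regular DPF satisfies*

$$
\mathcal E_k\ge\sum_{\text{slots }(z,i)}J(a^i),\qquad
\mathcal E_c\ge2^{n-1}\sum_{i=1}^nJ(a^i),\qquad
\mathcal E_g\ge\sum_{i=1}^n\mathbb E_{x_1}J(a^i).
$$

*The last bound holds for arbitrary token flows. For the MDM with schedule $\alpha$, all three are equalities:*

$$
\frac{\mathcal E_k}{N}=\frac{\mathcal E_c}{n2^{n-1}}=\frac{\mathcal E_g}{n}=J(\alpha). \tag{4}
$$

Eq. (4) recovers the equivalence theorems [1, Theorems 3.1 and 3.2]. For data of full support, $N=nd^{n-1}$, which is the constant found there. In general $N$ depends on the support of $p_1$.

### 3.2 The Optimal Mask Schedule Minimizes All Three Energies

It remains to minimize the scalar functional $J$. We recall the condition of [1].

**Condition 3.4 (Optimal schedule).** The mask schedule is $\alpha_t^\star=\sin^2(\frac\pi2\gamma_t)$.

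**Lemma 3.5 (Each mask costs at least $\pi^2$).** *Let $a:[0,1]\to[0,1]$ be continuous, and $C^1$ on $(0,1)$, with $a_0=0$ and $a_1=1$. Then $J(a)\ge\pi^2$. A schedule attains equality if and only if it is $\alpha^\star$.*

This is a weighted form of the classical length–energy inequality, and Appendix A.3 proves it by completing a square. The main theorem follows (Appendix A.4).

**Theorem 3.6 (Energy minimization).** *For every $n$, $p_1$, and $\gamma$, the MDM satisfying Condition 3.4 simultaneously minimizes $\mathcal E_k$, $\mathcal E_c$, and $\mathcal E_g$ over the flows and rates of all regular DPFs. It minimizes $\mathcal E_g$ over all token flows. The minimum values are*

$$
\mathcal E_k=N\pi^2,\qquad \mathcal E_c=n2^{n-1}\pi^2,\qquad \mathcal E_g=n\pi^2 .
$$

*Among mask schedules, $\alpha^\star$ is the unique minimizer of each energy.*

### 3.3 Scope of the Theorem

The main theorem of [1] leaves its competitors implicit. Its proof [1, Appendices D.4 and D.6] specifies three assertions:

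1. The schedule $\alpha^\star$ minimizes all three energies among mask schedules.
2. Its flow minimizes $\mathcal E_g$ among all token flows.
3. With that flow fixed, its conditional rates minimize $\mathcal E_c$ among all token rates that generate the flow.

Theorem 3.6 contains all three, because the competitors in the first and third are regular. It also gives the third for $\mathcal E_k$, and it allows the flow and rates to change together.

The rest of this section is not needed for the proof. In the third assertion, [1] takes the rates to act on $\mathcal D$. One may also let them depend on the other tokens.

**Proposition 3.7 (Context-dependent rates).** *Fix the conditional flow of any MDM. The MDM rates minimize $\mathcal E_c$ among all conditional rates on $\mathcal D^n$ that generate this flow and change one token per jump.*

Some restriction on the competitors is necessary, since the following processes beat the optimal MDM.

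**Example 3.8.**

- **(a) Jumps of several tokens.** For point-mass data and $n\ge2$, the optimal MDM flow can be generated with $\mathcal E_k=\mathcal E_c=n\pi^2<n2^{n-1}\pi^2$.
- **(b) No positivity assumption.** For point-mass data and $n\ge3$, a non-regular token-wise DPF has $\mathcal E_k=\mathcal E_c=n^2\pi^2<n2^{n-1}\pi^2$.
- **(c) Context-dependent rates and marginal energy.** Proposition 3.7 fails for $\mathcal E_k$, already when $n=2$.

Appendix B proves the proposition and verifies the examples.

## 4 Related Work

**Masked diffusion models.** MDMs were developed in [2, 3, 4], among other works. Ou et al. [4] factor the ratio $p_t(x)/p_t(z)$ into a function of time and a conditional probability of the data, and [1] uses this to compare $\mathcal E_k$ with $\mathcal E_c$. We need only its summed form, the first relation in Eq. (7), which we derive directly. Campbell et al. [8] show that the masking rates minimize the expected number of jumps, and Guo et al. [9] study that cost for general flows. Our proof shares their observation that probability moved backward must be moved forward again.

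**Energy and geodesic perspective.** The theorem reproved here is due to Chen et al. [1]. For one token and $\gamma_t=t$, Shaul et al. [5] had obtained the optimal rates from a Laplacian system and the optimal flow from spherical geodesics. Jo and Hwang [7] describe masking as motion along such a geodesic. The shortest related proof we know is that of Zhang and Syed [6]. They minimize the Fisher–Rao energy over reparameterizations of the MDM flow, using Cauchy–Schwarz and the arcsine substitution. Yang et al. [10] apply the same principle to other prescribed paths. Lemma 3.5 is this known argument with a weight, and we claim no novelty for it.

The simplification lies in the other steps, which remain if one inserts the argument of [6] into [1]:

| Step | Earlier proof | Present proof |
|---|---|---|
| Optimal rates | Optimal-velocity theorem of [5], then a time-change lemma | Lemma 3.2 |
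| Equivalence of energies | Separate evaluations and a token-wise decomposition of $\mathcal E_c$ | Equality case of the lower bounds |
| Competing flows for $\mathcal E_g$ | Euler–Lagrange equation on the sphere, then a time change | Merging the non-mask symbols, Eq. (8) |

The tools are classical. Cauchy–Schwarz across a cut is the device behind the Nash-Williams inequality for electrical networks [11]. Eq. (8) is the monotonicity of Fisher information under merging of outcomes [12]. Our contribution is to apply the cut estimate to each slot of the marginal process, where it is exact for MDMs.

## 5 Conclusion

The energy optimality of MDMs can be checked one mask at a time. Each slot costs at least $\pi^2$, and the MDM with schedule $\alpha^\star$ pays exactly this amount in every slot and nothing elsewhere.

**Limitation.** We have not determined whether the bound $\mathcal E_k\ge N\pi^2$ survives when mask probabilities depend on $x_1$, a case outside the theorem of [1]. The results concern continuous-time energies and make no claim about sample quality at a finite number of steps.

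## Appendix A: Proof of Main Results

For real $u,c$ and $w\ge0$, completing the square gives

$$
\frac{u^2}{w}\ge2cu-c^2w,\qquad\text{with equality if and only if }u=cw. \tag{5}
$$

Our conventions cover $w=0$. If $\sum_jw_j>0$, summing with $c=\sum_j u_j/\sum_j w_j$ gives the Cauchy–Schwarz inequality

$$
\sum_j\frac{u_j^2}{w_j}\ge\frac{(\sum_ju_j)^2}{\sum_jw_j},\qquad\text{with equality if }(u_j)\text{ is a multiple of }(w_j). \tag{6}
$$

### A.1 Proof of Lemma 3.2

Write $a=a^i_t$. Regularity gives $0<a<1$ and $p_t(z)>0$. We claim that

$$
\sum_{x\in F}p_t(x)=\frac{a}{1-a}\,p_t(z),\qquad
\sum_{x\in F}Q_t(z,x)\ge\frac{\dot a_+}{1-a}. \tag{7}
$$

Both relations hold conditionally on $x_1$. The first follows from the independence of the positions. The second is Eq. (1) for token $i$ at the state $\mathrm M$ with the inflow dropped, together with the nonnegativity of the rates. Since $a$ does not depend on $x_1$, both survive the averages in Eq. (2).

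Now Eqs. (6) and (7) give

$$
p_t(z)\sum_{x\in F}\frac{Q_t(z,x)^2}{p_t(x)}
\ \ge\ p_t(z)\,\frac{\big(\sum_{x\in F}Q_t(z,x)\big)^2}{\sum_{x\in F}p_t(x)}
\ \ge\ \frac{\dot a_+^2}{a(1-a)} .
$$

For an MDM, the first inequality is an equality by Eq. (3). So is the second, because nothing flows into $\mathrm M$. ∎

### A.2 Proof of Corollary 3.3

*Kinetic energy.* Distinct slots involve distinct terms of $K(p_t,Q_t)$. Sum Lemma 3.2 over the slots, divide by $\dot\gamma_t$, and integrate. For an MDM, every nonzero term of $K$ belongs to a slot, so equality holds.

*Conditional kinetic energy.* Apply this result to the data distribution $\delta_{x_1}$, which has $2^{n-1}$ slots at each position. Then average over $x_1$.

*Geodesic energy.* Fix $i$ and $x_1$, and write $r=p^i_{t|1}(\cdot|x_1)$ and $a=1-r(\mathrm M)$. When $0<a<1$, applying Eq. (6) to the non-mask symbols gives

$$
\sum_{v\in\mathcal D}\frac{\dot r(v)^2}{r(v)}\ \ge\ \frac{\dot a^2}{1-a}+\frac{\dot a^2}{a}\ \ge\ I_t(a^i). \tag{8}
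$$

At other times $I_t(a^i)=0$, so the left side is still at least $I_t(a^i)$. For an MDM both inequalities are equalities, since only one non-mask symbol has mass and $\dot a\ge0$. Divide by $\dot\gamma_t$, integrate, average over $x_1$, and sum over $i$. ∎

### A.3 Proof of Lemma 3.5

Let $t_1$ be the first time at which $a=1$, and let $t_0$ be the last earlier time at which $a=0$. The function $\theta_t=2\arcsin\sqrt{a_t}$ equals $0$ at $t_0$ and $\pi$ at $t_1$. Between these times, $I_t(a)=(\dot\theta_t)_+^2$. Eq. (5) with $c=\pi$ gives

$$
J(a)\ \ge\ \int_{t_0}^{t_1}\big(2\pi\dot\theta_t-\pi^2\dot\gamma_t\big)\,dt
\ =\ 2\pi^2-\pi^2(\gamma_{t_1}-\gamma_{t_0})\ \ge\ \pi^2,
$$

where the integral is a limit over compact subintervals.

For a schedule, $(t_0,t_1)=(0,1)$ and $\dot\theta\ge0$. Equality therefore holds exactly when $\dot\theta=\pi\dot\gamma$. This means $\theta=\pi\gamma$, that is, $a=\alpha^\star$. ∎

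### A.4 Proof of Theorem 3.6

By Lemma 3.5, every $J(a^i)$ in Corollary 3.3 is at least $\pi^2$, so the stated values are lower bounds. By Eq. (4) and the equality case of Lemma 3.5, an MDM attains each of them exactly when $\alpha=\alpha^\star$. ∎

## Appendix B: Proofs for Section 3.3

### B.1 Proof of Proposition 3.7

Fix $x_1$ and $t\in(0,1)$. Write $p$ for the conditional flow and $j(z,x)=p(z)Q(z,x)$ for the flux of a competitor. States outside the support of $p$ have probability zero at all times, so by Eq. (1) they receive no flux.

For $1\le k\le n$, let $L_k$ be the set of pairs $z\to x$ in the support such that $z$ has $k$ masks. Let $g_k\ge0$ be the time derivative of the probability of having fewer than $k$ masks. A one-token jump can enter this event only along $L_k$, so $\sum_{L_k}j\ge g_k$. By Eq. (6),

$$
K(p,Q)\ \ge\ \sum_{k=1}^n\sum_{L_k}\frac{j(z,x)^2}{p(z)p(x)}\ \ge\ \sum_{k=1}^n\frac{g_k^2}{\sum_{L_k}p(z)p(x)} .
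$$

The right side depends only on the flow. The MDM attains it, because it jumps only along the sets $L_k$, and both $j(z,x)$ and $p(z)p(x)$ are constant on each $L_k$. Divide by $\dot\gamma_t$, integrate, and average over $x_1$. ∎

### B.2 Verification of Example 3.8

In (a) and (b) the data distribution is a point mass, so $\mathcal E_k=\mathcal E_c$.

**(a)** Let $p$ be the optimal MDM flow, and let $f=\dot p/p$ on its support. There, use the rates $Q(z,x)=p(x)(f(x)-f(z))_+$ of [5]. The net flux into $x$ is $\sum_zp(z)p(x)(f(x)-f(z))=\dot p(x)$, so these rates generate $p$. Moreover,

$$
K(p,Q)=\sum_{z,x}p(z)p(x)\big(f(x)-f(z)\big)_+^2=\operatorname{Var}_pf=n\,I_t(\alpha^\star),
$$

since $f$ is a sum of $n$ independent terms of variance $I_t(\alpha^\star)$. The energy is $n\pi^2$.

**(b)** Reveal the tokens in order. While $\gamma_t\in[\frac{i-1}n,\frac in]$, let token $i$ equal $x_1^i$ with probability $a^i_t=\sin^2\big(\frac\pi2(n\gamma_t-i+1)\big)$, and $\mathrm M$ otherwise. Set $a^i_t=0$ before this interval and $a^i_t=1$ after it. Use the unmasking rate $\dot a^i_t/(1-a^i_t)$. Inside the $i$-th interval only one jump can carry flux, and $K=I_t(a^i)=n^2\pi^2\dot\gamma_t^2$. The energy is $n^2\pi^2$.

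**(c)** Let $p_1$ be uniform on $\{AB,AC\}$, and write $\alpha=\alpha^\star$ and $\beta=1-\alpha$. For $0<\kappa<1$, multiply the conditional MDM rates in the five slots by these factors:

| Slot | $(\mathrm{MM},1)$ | $(A\mathrm M,2)$ | $(\mathrm{MM},2)$ | $(\mathrm MB,1)$ and $(\mathrm MC,1)$ |
|---|---|---|---|---|
| Factor | $1+\kappa\alpha$ | $1+\kappa\beta$ | $1-\kappa\alpha$ | $1-\kappa\beta$ |

Given $x_1$, this adds flux $\kappa\dot\alpha\alpha\beta$ along one route from $\mathrm{MM}$ to $x_1$ and removes it along the other. The flow is therefore unchanged. The factors do not depend on $x_1$, so the marginal cost of each slot is multiplied by the square of its factor. Hence

$$
\mathcal E_k=\pi^2\int_0^1\big[5-2\kappa\beta_t+\kappa^2(2\alpha_t^2+3\beta_t^2)\big]\dot\gamma_t\,dt
=\pi^2\Big(5-\kappa+\frac{15}{8}\kappa^2\Big).
$$

At $\kappa=\frac14$ this is less than the MDM value $5\pi^2$. ∎
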